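\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{pff}{\par\noindent{\bf Proof:}}{\hfill $\Box$\par\vspace{0.2cm}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{A short derivation of the reference priors for decomposable discrete graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consonni and Massam (2007) found the reference priors for three log-odds-ratio parametrizations of a decomposable discrete graphical model. We give a short proof of their theorem from the definition of a reference prior. Two of the parametrizations are linear in the conditional logits of residuals given separators. The third differs from the second by a shear, which leaves the reference algorithm unchanged. The same argument gives the priors for conditional probabilities and for a cut. An example with three binary variables shows that, for the third parametrization, the order of the groups cannot be arbitrary.

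\vspace{.4cm}
\noindent\textit{Some key words}: Conditional logit; Contingency table; Cut; Fisher information; Log-linear model; Perfect order; Reference prior.
\end{abstract}

\section{Introduction}

A discrete graphical model is a set of distributions for a contingency table whose conditional independences are prescribed by a graph, see Lauritzen (1996). Its Bayesian analysis calls for a prior on a large number of parameters. Conjugate families have been proposed by Dawid and Lauritzen (1993) and Massam et al.\ (2009), while reference analysis, see Berger and Bernardo (1992), offers a default choice once the parameters have been grouped and ordered. Reference priors were obtained for a class of exponential families by Consonni et al.\ (2004), and for a mixed parametrization of decomposable models by Consonni and Leucari (2006).

Our subject is the main result, Theorem 3.1, of Consonni and Massam (2007), henceforth CM.\footnote{Numbers and comparisons refer to the arXiv version. We have not been able to consult the journal version, Consonni and Massam (2012).} It states that three parametrizations of a decomposable model, by log-odds ratios of conditional, clique-marginal and joint probabilities, share one reference density, and it identifies the prior counts. The proof in CM, the only one known to us, passes through four changes of variables and relies on two general theorems about reference priors. Its hardest step, which fills the appendix of CM, relates the joint and the clique parameters. There the log-linear expansion of the full table is summed over the variables outside a clique and split into contributions from earlier and later cliques. The former is shown to cancel and the latter is treated recursively.

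This calculation can be avoided. A log-odds ratio is a linear functional of log-probabilities, so we may apply it term by term to the logarithm of the recursive factorization of the model. The earlier terms vanish, and what is left is already triangular with unit diagonal. One Hessian and one short induction then give all three priors, and no theorem about reference priors has to be quoted.

In \S\ref{sec:par} we define the parametrizations and relate them. In \S\ref{sec:ref} we prove the theorem, and we correct the assertion in CM that the order of the groups never matters. In \S\ref{sec:cut} we deduce the result of CM on cuts. The last section compares our argument with earlier work.

\section{Log-odds-ratio parametrizations}
\label{sec:par}

\subsection{Preliminaries}
\label{sec:prelim}

Let $G$ be a decomposable graph with vertex set $V$ and cliques $C_1,\ldots,C_k$. Put $H_0=\emptyset$ and
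\[
H_l=C_1\cup\cdots\cup C_l,\qquad S_l=C_l\cap H_{l-1},\qquad R_l=C_l\setminus H_{l-1},\qquad l=1,\ldots,k.
\]
The order is assumed perfect, that is, each $S_l$ with $l>1$ lies in an earlier clique. Since $S_1=\emptyset$ and $R_1=C_1$, the first clique will need no separate treatment.

Each variable $X_\gamma$, $\gamma\in V$, has a finite set $\I_\gamma$ of at least two levels, one of which is called $0$. For $A\subseteq V$, let $\I_A=\prod_{\gamma\in A}\I_\gamma$, and let $\I_A^*$ consist of the cells of $\I_A$ with no zero component. Subsets may be empty, and $\I_\emptyset=\I_\emptyset^*$ has one element. We observe $N$ independent cells from a positive distribution $p$ on $\I_V$ which is Markov with respect to $G$. Its $A$-margin is written $p^A$.

By the Hammersley--Clifford theorem (Lauritzen, 1996, ch.\ 3), a positive distribution is Markov if and only if it is a product of positive functions of $x_{C_1},\ldots,x_{C_k}$. Divide the last factor by its sum over $x_{R_k}$, absorb this function of $x_{S_k}$ into an earlier factor, and repeat. This gives the usual description of the model,
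\begin{equation}
\label{fact}
p(x)=\prod_{l=1}^k q_l(x_{R_l}\mid x_{S_l}),
\end{equation}
where the $q_l(\cdot\mid s)$, $s\in\I_{S_l}$, are arbitrary positive probability vectors on $\I_{R_l}$. Summing out $R_k,\ldots,R_{l+1}$ in turn gives $p^{H_l}=q_1\cdots q_l$. Hence $p^{C_l}=p^{S_l}q_l$, and $p^{S_l}$ depends only on $q_1,\ldots,q_{l-1}$.

The \emph{contrasts} of a real function $f$ on $\I_A$ are the numbers
\begin{equation}
\Delta f(i_D)=\sum_{F\subseteq D}(-1)^{|D\setminus F|}f(i_F,0_{A\setminus F}),\qquad D\subseteq A,\quad i_D\in\I_D^*.
\end{equation}
They do not change if $f$ is regarded as a function on a larger table. We use two elementary facts. First, $\Delta f(i_D)=0$ if $f$ does not depend on some variable $\gamma\in D$, because the terms for $F\not\ni\gamma$ and $F\cup\{\gamma\}$ cancel. Second, by M\"obius inversion,
\begin{equation}
\label{moeb}
f(x)=\sum_{D\subseteq A}\sum_{i_D\in\I_D^*}\Delta f(i_D)\,{\bf 1}\{x_D=i_D\}.
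\end{equation}

\subsection{The three parametrizations}

Let $\J_l$ be the set of all $i_D\in\I_D^*$ with $D\subseteq C_l$ and $D\cap R_l\neq\emptyset$, and write $\Delta_l f=(\Delta f(i_D),\ i_D\in\J_l)$. The parameters and groupings of CM, given in their (2.26), (2.30) and (3.18), are as follows.

\begin{definition}
The parameter $\theta^{cond}$ has one group $\theta^{cond}_{l,s}$ for each $l$ and each $s\in\I_{S_l}$, consisting of the contrasts of $\log q_l(\cdot\mid s)$ with $\emptyset\ne D\subseteq R_l$. The parameters $\theta^{cliq}$ and $\theta^{mod}$ have the groups
\[
\theta^{cliq}_l=\Delta_l\log p^{C_l},\qquad \theta^{mod}_l=\Delta_l\log p,\qquad l=1,\ldots,k.
\]
\end{definition}

We compare all three with the conditional logits $\xi_l(s,r)=\log\{q_l(r\mid s)/q_l(0\mid s)\}$, for which
\begin{equation}
\label{logit}
\log q_l(r\mid s)=\xi_l(s,r)-\kappa_l(s),\qquad
\kappa_l(s)=\log\sum_{r\in\I_{R_l}}e^{\xi_l(s,r)},\qquad \xi_l(s,0)=0.
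\end{equation}
The vectors $\xi_{l,s}=(\xi_l(s,r),\ r\neq0)$ vary freely and together parametrize the model.

\subsection{Relationship between the parametrizations}

\begin{lemma}
\label{lem:rel}
The groups $\theta^{cond}_{l,s}$ and $\theta^{cliq}_l$ are invertible linear functions of $\xi_{l,s}$ and of $\xi_l$, respectively. Moreover
\begin{equation}
\label{shear}
\theta^{mod}_l=\theta^{cliq}_l-\sum_{m>l}\Delta_l\kappa_m ,
\end{equation}
where $\kappa_m$ is a smooth function of $\theta^{cliq}_m$ alone.
\end{lemma}

\begin{pff}
Every set $D$ occurring in $\J_l$ meets $R_l$, so $\Delta_l$ annihilates all functions of $x_{H_{l-1}}$. These include $\log p^{S_l}$, $\kappa_l$, and $\log q_m$ for $m<l$. Applying $\Delta_l$ to the logarithms of $p^{C_l}=p^{S_l}q_l$ and of (\ref{fact}), we get
\[
\theta^{cliq}_l=\Delta_l\xi_l,\qquad
\theta^{mod}_l=\Delta_l\xi_l+\sum_{m>l}\Delta_l\log q_m .
\]
For $m>l$, the operator $\Delta_l$ only involves cells with $x_{R_m}=0$, where $\log q_m=-\kappa_m$. This gives (\ref{shear}).

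The contrasts of $\xi_l$ outside $\J_l$ have $D\subseteq S_l$, and they vanish because $\xi_l(s,0)=0$. So (\ref{moeb}) recovers $\xi_l$ from $\theta^{cliq}_l$, and both have $|\I_{C_l}|-|\I_{S_l}|$ free coordinates. Likewise $\theta^{cond}_{l,s}$ lists all the contrasts of $\xi_l(s,\cdot)$ except $\xi_l(s,0)=0$, so it determines $\xi_{l,s}$ and has the same dimension. The assertion on $\kappa_m$ now follows from (\ref{logit}).
\end{pff}

Taking $l=k,k-1,\ldots,1$ in (\ref{shear}) expresses $\theta^{cliq}$, and hence every $q_l$, in terms of $\theta^{mod}$.

We next record the form of the likelihood. For a real table $t$ on $\I_{C_l}$, with marginal sums $t(i_A)$, $A\subseteq C_l$, put $L_l(t)=\prod_{s,r}q_l(r\mid s)^{t(s,r)}$. The likelihood is the product of the $L_l$ evaluated at the observed clique tables. By (\ref{logit}), $\log L_l(t)=\sum_{s,r}t(s,r)\xi_l(s,r)-\sum_s t(s)\kappa_l(s)$. Expand by (\ref{moeb}) either each $\xi_l(s,\cdot)$, or $\xi_l$ and $\kappa_l$. The results are
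\begin{align}
L_l(t)&=\prod_{s\in\I_{S_l}}\exp\Big\{\sum_{\emptyset\neq D\subseteq R_l}\sum_{i_D\in\I_D^*}t(s,i_D)\,\theta^{cond}_{l,s}(i_D)-t(s)\,\kappa_l(s)\Big\}\label{Lcond}\\
&=\exp\Big\{\sum_{i_D\in\J_l}t(i_D)\,\theta^{cliq}_l(i_D)-\sum_{F\subseteq S_l}\sum_{j_F\in\I_F^*}t(j_F)\,\Delta\kappa_l(j_F)\Big\},\label{Lcliq}
\end{align}
which are the factors in formulas (2.28)--(2.29) and (2.38) of CM.

\medskip
\noindent{\bf Remark.} CM write the substitution of $\theta^{mod}$ for $\theta^{cliq}$ as their formulas (2.36) and (2.37). We do not use these, but they are easily recovered. The first says that the two parameters indexed by $i_D$ agree when $D$ lies in no later separator, which is clear from (\ref{shear}). For the second, put $B=\bigcup_{m>l}C_m\setminus C_l$ and $M=V\setminus B$. As $C_l\subseteq M\subseteq H_l$, we have $p^M=p^{M\setminus R_l}q_l$. Thus $\Delta_l\log p^M=\theta^{cliq}_l$, and
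\[
\theta^{cliq}_l-\theta^{mod}_l=\Delta_l\log\sum_{y\in\I_B}\frac{p(\cdot,y)}{p(\cdot,0_B)} .
\]
This becomes their (2.37) when $\log p$ is expanded by (\ref{moeb}).

\section{Reference priors}
\label{sec:ref}

We recall the definition of Berger and Bernardo (1992). Let $\phi=(\phi_1,\ldots,\phi_\nu)$ be a parameter whose groups are listed in \emph{increasing} order of importance, and write $\phi_{>j}=(\phi_{j+1},\ldots,\phi_\nu)$, and so on. Let $d_j(\phi)$ be the determinant of the Fisher information for $\phi_{\le j}$ when $\phi_{>j}$ is held fixed. Put $d_0=1$ and $h_j=d_j/d_{j-1}$. Given a compact set $K$ of parameter values, define successively, for $j=1,\ldots,\nu$, the conditional densities
\begin{equation}
\label{BB}
\pi_j(\phi_j\mid\phi_{>j})\propto\exp\Big\{\frac12\int\log h_j(\phi)\prod_{a<j}\pi_a(\phi_a\mid\phi_{>a})\,d\phi_{<j}\Big\}.
\end{equation}
Each is normalized over those $\phi_j$ for which $\phi\in K$ for some $\phi_{<j}$, and for $j=1$ the right side is $h_1^{1/2}$. Let $\pi_K=\pi_1\cdots\pi_\nu$. The reference prior is the limit of $\pi_K(\phi)/\pi_K(\phi^0)$, for a fixed point $\phi^0$, as $K$ increases to the parameter space.

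The following lemma is a special case of results of Datta and Ghosh (1995, 1996). In this case (\ref{BB}) can be solved directly.

\begin{lemma}
\label{lem:ref}
Let $\lambda=(\lambda_1,\ldots,\lambda_\nu)$ range over a product of open sets. Suppose that its Fisher information is block-diagonal and that the $j$-th block has determinant $w_j(\lambda_j)^2\,b_j(\lambda)$, where $w_j,b_j$ are positive and continuous and $b_j$ does not depend on $\lambda_j$. Let $\phi$ be given by the shear
\[
\phi_j=\lambda_j+g_j(\lambda_{>j}),\qquad j=1,\ldots,\nu,
\]
with $g_j$ smooth. Then the reference prior for $\phi$, along any compact sets of the form $K=\{\phi:\lambda\in K_1\times\cdots\times K_\nu\}$, is proportional to $\prod_j w_j(\lambda_j)$.
\end{lemma}

\begin{pff}
Fixing $\phi_{>j}$ is the same as fixing $\lambda_{>j}$, and the map $\lambda_{\le j}\mapsto\phi_{\le j}$ then has Jacobian $1$. So $d_j$ is the same for $\phi$ as for $\lambda$, and $h_j=w_j^2b_j$.

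We show by induction that $\pi_j=w_j(\lambda_j)/c_j$ for $\lambda_j\in K_j$, where $c_j=\int_{K_j}w_j$. If this holds for all $a<j$, the exponent in (\ref{BB}) equals
\[
\log w_j(\lambda_j)+\frac12\int_{K_1\times\cdots\times K_{j-1}}\log b_j(\lambda)\prod_{a<j}\frac{w_a(\lambda_a)}{c_a}\,d\lambda_{<j}.
\]
The second term depends only on $\lambda_{>j}$, so it disappears on normalizing. Given $\phi_{>j}$, the vector $\phi_j$ is a translate of $\lambda_j$, so the normalizing constant is $c_j$. Hence $\pi_K\propto\prod_jw_j(\lambda_j)$ on every $K$.
\end{pff}

We apply the lemma by means of one information matrix, that of the logits. By (\ref{fact}) and (\ref{logit}), $\log p(x)$ is a linear function of $\xi$ minus $\sum_l\kappa_l(x_{S_l})$. The function $\kappa_l(s)$ depends only on $\xi_{l,s}$. Its gradient is $u=(q_l(r\mid s),\ r\neq0)$ and its Hessian is $Q_{l,s}={\rm diag}(u)-uu^{\top}$. The Fisher information for $\xi$ is therefore block-diagonal, with blocks
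\begin{equation}
\label{info}
N\,p^{S_l}(s)\,Q_{l,s},\qquad\mbox{where}\quad
\det Q_{l,s}=\Big(1-\sum_{r\ne0}u_r\Big)\prod_{r\neq0}u_r=\prod_{r\in\I_{R_l}}q_l(r\mid s).
\end{equation}
The scalar $Np^{S_l}(s)$ depends only on $\xi_1,\ldots,\xi_{l-1}$.

We can now prove Theorem 3.1 of CM. The compact sets are arbitrary products over the groups of $\theta^{cond}$ in case a), and over the groups of $\theta^{cliq}$ in cases b) and c). This is the choice implicit in CM, where product sets are carried along each change of variables.

\begin{theorem}
\label{main}
The reference prior for
\begin{itemize}
\item[a)] $\theta^{cond}$, with its groups in any order,
\item[b)] $\theta^{cliq}$, with its groups in any order,
\item[c)] $\theta^{mod}$, with $\theta^{mod}_1,\ldots,\theta^{mod}_k$ in increasing order of importance,
\end{itemize}
has density proportional to
\begin{equation}
\label{prior}
\prod_{l=1}^k\ \prod_{s\in\I_{S_l}}\ \prod_{r\in\I_{R_l}}q_l(r\mid s)^{1/2},
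\end{equation}
regarded as a function of the parameter in question. It is proper and conjugate. Explicitly, it is the product over $l$ of (\ref{Lcond}) in case a), and of (\ref{Lcliq}) in case b), with the respective prior counts
\begin{align*}
t(s,i_D)&=\frac{|\I_{R_l\setminus D}|}{2},& t(s)&=\frac{|\I_{R_l}|}{2},\\
t(j_F,i_D)&=\frac{|\I_{S_l\setminus F}|\,|\I_{R_l\setminus D}|}{2},& t(j_F)&=\frac{|\I_{S_l\setminus F}|\,|\I_{R_l}|}{2},
\end{align*}
for $F\subseteq S_l$ and $D\subseteq R_l$. The expression in case c) is obtained from that in case b) by the substitution (\ref{shear}).
\end{theorem}

\begin{pff}
By (\ref{info}), $\xi$ satisfies the hypothesis on $\lambda$ in Lemma \ref{lem:ref}, with $\prod_jw_j$ equal to (\ref{prior}). This is so whether its groups are the $\xi_{l,s}$ or the $\xi_l$, and in any order. An invertible linear map within each group only multiplies the block determinants by constants. By Lemma \ref{lem:rel}, $\theta^{cond}$ and $\theta^{cliq}$ thus satisfy the same hypothesis. Lemma \ref{lem:ref} with $g_j=0$ gives a) and b). With $\lambda=\theta^{cliq}$ and the shear (\ref{shear}), it gives c).

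The $l$-th factor of (\ref{prior}) is $L_l(t)$ for the table $t\equiv1/2$, whose marginal sums are $t(i_A)=|\I_{C_l\setminus A}|/2$. This proves conjugacy and gives the counts. Finally, each $\theta$ has constant Jacobian with respect to $\xi$, and $\int(\det Q_{l,s})^{1/2}d\xi_{l,s}=\int\prod_rq_l(r\mid s)^{-1/2}du$ is a finite Dirichlet integral. So the prior is proper.
\end{pff}

Proposition 3.1 of CM, from which their proof starts, follows in the same way.

\begin{prop}
\label{prop:p}
Let $p^{cond}$ be the parameter whose groups are the probability vectors $q_l(\cdot\mid s)$. For any order of the groups, and along any product compact sets, its reference prior is proportional to $\prod_{l,s,r}q_l(r\mid s)^{-1/2}$.
\end{prop}

\begin{pff}
Since $\partial u/\partial\xi_{l,s}=Q_{l,s}$, the blocks (\ref{info}) become $Np^{S_l}(s)Q_{l,s}^{-1}$ in the coordinates $u$. Apply Lemma \ref{lem:ref} with $g_j=0$.
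\end{pff}

\noindent{\bf Remarks.} 1. The same priors result if (\ref{BB}) is used with no truncation at all. Indeed, the proof of Lemma \ref{lem:ref} needs compactness only to make its integrals finite. Here the $w_j$ are integrable, $0\ge\log p^{S_l}(x_{S_l})\ge\sum_m\log q_m(x_{R_m}\mid x_{S_m})$ for every cell $x$, and the logarithm of a Dirichlet coordinate is integrable.

2. The order in c) is the one used in the proof of CM, where the cliques are reversed to obtain a triangular map. Our proof also covers every order in which $\theta^{mod}_m$ is more important than $\theta^{mod}_l$ whenever $S_m\cap R_l\neq\emptyset$, since $\Delta_l\kappa_m=0$ for all other pairs. The abstract of CM and the opening of their \S3 assert that the order is irrelevant for all their parametrizations. For $\theta^{mod}$ this is false, as we now show.

\begin{example}
\label{ex}
{\rm Take binary variables with $C_1=\{a,b\}$ and $C_2=\{b,c\}$, and make $\theta^{mod}_2$ the less important group. Whatever the compact sets, the first step of (\ref{BB}) forces the reference prior to be $h_1^{1/2}$ times a function of $\theta_1^{mod}$.

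Write $v_{yz}=P(X_b=y,X_c=z)$. The canonical statistic for $\theta^{mod}_2$ is $(X_c,X_bX_c)$. Subtracting its second component from the first gives the indicators of two disjoint events, so the determinant in (\ref{info}) yields
\[
h_1=N^2v_{01}v_{11}(v_{00}+v_{10}).
\]
The square of (\ref{prior}) is
\[
v_{00}v_{01}v_{10}v_{11}\prod_{x,y}P(X_a=x\mid X_b=y).
\]
The law of $(X_a,X_b)$ given $X_c=0$ depends only on $\theta^{mod}_1$. Hence so do $P(X_a=x\mid X_b=y)$ and $v_{00}v_{10}/(v_{00}+v_{10})^2$. For fixed $\theta^{mod}_1$, the square of (\ref{prior}) divided by $h_1$ is therefore proportional to $v_{00}+v_{10}=P(X_c=0)$, which varies with $\theta^{mod}_2$. So (\ref{prior}) is not the reference prior for this order.}
\end{example}

\section{The reference prior associated to a cut}
\label{sec:cut}

A set $A\subseteq V$ is a cut if and only if every connected component $B$ of $G_{V\setminus A}$ has a complete boundary $\partial B$, see Asmussen and Edwards (1983) and Frydenberg (1990). For such an $A$, choose a perfect order of the cliques of $G_A$. For each $B$, choose a perfect order of the cliques of $G_{B\cup\partial B}$ whose first clique $C^B_1$ contains $\partial B$. The groups of the parameter $p_A^{cut}$ of CM are the following probability vectors:
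\begin{itemize}
\item those of $p^{cond}$ for the graph $G_A$;
\item for each $B$, the laws of $C_1^B\setminus\partial B$ given the cells of $\partial B$;
\item for each $B$, the laws of the later residuals of $G_{B\cup\partial B}$ given the cells of their separators.
\end{itemize}
The next result is Theorem 4.1 of CM.

\begin{theorem}
For any order of the groups, and along any product compact sets, the reference prior for $p^{cut}_A$ is proportional to the product of all these probabilities, each raised to the power $-1/2$.
\end{theorem}

\begin{pff}
Concatenate the chosen lists, beginning with that of $G_A$. We obtain a sequence of complete sets which includes every clique of $G$, because a clique meeting $B$ lies in $B\cup\partial B$. The set $B\cup\partial B$ meets the preceding lists exactly in $\partial B$, which lies both in $C_1^B$ and in a clique of $G_A$. So the sequence is perfect, the separator of $C_1^B$ is $\partial B$, and the other separators are those of the individual lists. The derivations of (\ref{fact}), (\ref{info}) and Proposition \ref{prop:p} did not use the maximality of the $C_l$, and a set with empty residual contributes no parameter. They therefore apply to this sequence, for which $p^{cond}$ is $p^{cut}_A$.
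\end{pff}

\section{Discussion}

The proof of Theorem \ref{main} consists of Lemma \ref{lem:rel}, Lemma \ref{lem:ref} and the Hessian (\ref{info}). The main saving is in (\ref{shear}). CM express $\theta^{mod}_l-\theta^{cliq}_l$ through the joint parameters, so they must marginalize the log-linear expansion and then argue recursively that only later groups are involved. Expressed through the conditional normalizing constants $\kappa_m$, the difference is visibly a sum of one term for each later clique. A second saving comes from starting with the logits. Every change of variables is then linear or a shear, and for these the definition is as easy to apply as the general theorems.

The ingredients have precedents. The logits and the factorization of the block determinants appear in CM, and the pairing of terms in a contrast is used in their appendix. Log-linear parameters in different margins have been compared, by splitting a distribution into a margin and a conditional, by Evans and Richardson (2013) and Evans (2015, Theorem 3.1). Lemma \ref{lem:rel} applies that idea to all the factors of (\ref{fact}) at once. Triangular relations between canonical and conditional parameters occur in the theory of conditionally reducible exponential families of Consonni and Veronese (2001), and were used for reference priors by Consonni et al.\ (2004). Our contribution is the resulting direct proof, together with Example \ref{ex}. We have not determined the reference prior for $\theta^{mod}$ under the orders not covered by Remark 2 of \S\ref{sec:ref}.

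\section{References}

\begin{description}
\setlength{\itemsep}{0pt}

\item ASMUSSEN, S. \& EDWARDS, D. (1983). Collapsibility and response variables in contingency tables. \emph{Biometrika} \textbf{70}, 567--578.

\item BERGER, J. O. \& BERNARDO, J. M. (1992). Ordered group reference priors with application to the multinomial problem. \emph{Biometrika} \textbf{79}, 25--37.

\item CONSONNI, G. \& LEUCARI, V. (2006). Reference priors for discrete graphical models. \emph{Biometrika} \textbf{93}, 23--40.

\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.

\item CONSONNI, G. \& MASSAM, H. (2012). Parametrizations and reference priors for multinomial decomposable graphical models. \emph{J. Multivariate Anal.} \textbf{105}, 380--396.

\item CONSONNI, G. \& VERONESE, P. (2001). Conditionally reducible natural exponential families and enriched conjugate priors. \emph{Scand. J. Statist.} \textbf{28}, 377--406.

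\item CONSONNI, G., VERONESE, P. \& GUTI\'ERREZ-PE\~NA, E. (2004). Reference priors for exponential families with simple quadratic variance function. \emph{J. Multivariate Anal.} \textbf{88}, 335--364.

\item DATTA, G. S. \& GHOSH, M. (1995). Some remarks on noninformative priors. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 1357--1363.

\item DATTA, G. S. \& GHOSH, M. (1996). On the invariance of noninformative priors. \emph{Ann. Statist.} \textbf{24}, 141--159.

\item DAWID, A. P. \& LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} \textbf{21}, 1272--1317.

\item EVANS, R. J. (2015). Smoothness of marginal log-linear parameterizations. \emph{Electron. J. Statist.} \textbf{9}, 475--491. arXiv:1406.6766.

\item EVANS, R. J. \& RICHARDSON, T. S. (2013). Marginal log-linear parameters for graphical Markov models. \emph{J. R. Statist. Soc. B} \textbf{75}, 743--768. arXiv:1105.6075.

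\item FRYDENBERG, M. (1990). Marginalization and collapsibility in graphical interaction models. \emph{Ann. Statist.} \textbf{18}, 790--805.

\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.

\item MASSAM, H., LIU, J. \& DOBRA, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Ann. Statist.} \textbf{37}, 3431--3467.

\end{description}

\end{document}
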